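# Quantitative evaluation of associations: sharp lower bounds for the transitivity of rank correlations

Claude

*Autonomous unpublished manuscript*

*Abstract:* When $X$ and $Z$ are conditionally independent given $Y$, total positivity and stochastic monotonicity pass from the pairs $(X,Y)$ and $(Y,Z)$ to the pair $(X,Z)$. These results give a sign but no magnitude, and we determine how far they can be strengthened. Let $a$ and $b$ be the Kendall's taus of the two pairs. If $X$ and $Z$ are both stochastically increasing in $Y$, the smallest possible tau of $(X,Z)$ is exactly $a+b-1+(\sqrt{1-a}+\sqrt{1-b}-1)_+^2$, which is at least $ab/2$. If instead $Y$ is stochastically increasing in $X$, and $Z$ in $Y$, it is only $(a+b-1)_+$. We also treat Markov chains of continuous variables, each stochastically increasing in its predecessor. Whatever the length of the chain, one minus Spearman's rho of the endpoints is at most three times the sum of this quantity over the links, and the constant three is optimal. Finally, if two totally positive links are detectable from $n_1$ and $n_2$ observations, then the association of the endpoints is detectable from $O(n_1^2n_2^2)$ observations, and this order is attained.

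## 1. Introduction

Associations reported in separate studies are often chained together. Suppose one study finds that an exposure $X$ is positively associated with a marker $Y$, and another finds that $Y$ is positively associated with an outcome $Z$. Jiang, Ding and Geng (2015) give conditions under which $X$ and $Z$ must then be non-negatively associated. This conclusion allows an association too small to matter or to detect. Do the strengths reported in the two studies guarantee a minimum strength for $(X,Z)$? How much is lost when many studies are chained?

Earlier work gives mainly signs and upper bounds. Karlin (1968) and Daley (1968) treat the composition of totally positive and of stochastically monotone kernels, and Fuchs and Wang (2026) treat an intermediate property. Fallat et al. (2017) show that totally positive distributions are singleton-transitive, which excludes exact independence of $X$ and $Z$ but gives no magnitude. Siburg and Strothmann (2021) bound Markov products of stochastically increasing copulas from above.

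We know of two kinds of lower bounds. The first holds for any three variables (Joe, 1997; Langford et al., 2001), and it is positive only when the links are strong enough. The second is the Markov type inequality of Ball (1992), which applies to long chains but requires them to be time-homogeneous and reversible.

We obtain sharp lower bounds under the sign conditions of Jiang et al. (2015). For three variables, we find the exact range of Kendall's tau of $(X,Z)$ under their density condition. We also show that their distribution condition adds nothing to the known lower bounds for tau, and that neither condition adds anything for the correlation coefficient. For long chains, the distribution condition does help: losses in Spearman's rho accumulate at most additively, up to an optimal factor of three. Finally, Jiang et al. remark that transitivity is much harder for hypothesis tests than for signs, and we find the worst-case order of the sample size under their density condition.

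Section 2 fixes the definitions. Section 3 contains the main results, and Section 4 relaxes conditional independence. Section 5 gives numerical illustrations, and Section 6 lists what remains open. The proofs are in the Appendix. Numbered items of Jiang et al. (2015) refer to the arXiv version.

## 2. Association signs and association strengths

We state the sign conditions without derivatives, so that they cover discrete, continuous and singular distributions. For sets of real numbers, $A<A'$ means that every element of $A$ is smaller than every element of $A'$.

**Definition 1.**

1. The pair $(X,Y)$, with law $P$, has a *non-negative density association*, or is totally positive, if
$$P(A\times B)P(A'\times B')\ge P(A\times B')P(A'\times B)$$
for all Borel sets $A<A'$ and $B<B'$.
2. $Y$ has a *non-negative distribution association* on $X$, written $Y\uparrow X$, if a version of $F(y|x)$ is non-increasing in $x$ for every $y$.

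For a smooth positive density, the first condition is $\partial^2\ln f(x,y)/\partial x\partial y\ge0$. It also holds whenever one variable is a non-decreasing function of the other.

**Definition 2.** Let $(\tilde X,\tilde Y)$ be an independent copy of $(X,Y)$. We use three measures of strength:

1. Kendall's tau, $\tau(X,Y)=E\{\operatorname{sgn}(X-\tilde X)\operatorname{sgn}(Y-\tilde Y)\}$, with no correction for ties;
2. the correlation coefficient $r(X,Y)$;
3. Spearman's rho, $\rho(X,Y)=r(U,V)=1-6E(U-V)^2$, where $U=F_X(X)$ and $V=F_Y(Y)$.

We use $\rho$ only for continuous variables, meaning variables without atoms. We write $X\perp Z|Y$ for conditional independence and $x_+=\max(x,0)$. The following properties are known.

**Property 1.** A non-negative density association implies both $Y\uparrow X$ and $X\uparrow Y$ (Lehmann, 1966; Dümbgen and Mösching, 2023).

**Property 2.** If $X\perp Z|Y$, $Y\uparrow X$ and $Z\uparrow Y$, then $Z\uparrow X$ (Jiang et al., 2015, Theorem 2). The three measures of $(X,Z)$ are then non-negative whenever they are defined (Lehmann, 1966).

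**Property 3.** For any three variables for which the measures are defined,
$$\tau(X,Z)\ge\tau(X,Y)+\tau(Y,Z)-1,$$
$$\arccos r(X,Z)\le\arccos r(X,Y)+\arccos r(Y,Z).$$
See Joe (1997, Chapter 3) and Langford et al. (2001). The first inequality allows ties, because $xz\ge xy+yz-1$ on $\{-1,0,1\}^3$. The second also applies to $\rho$.

Properties 2 and 3 are the benchmark for our results.

## 3. Transitivity of association strengths with conditional independence

### 3.1 Three variables

For $a,b\in[0,1]$, define
$$L(a,b)=a+b-1+\left(\sqrt{1-a}+\sqrt{1-b}-1\right)_+^2 .$$
When $\sqrt{1-a}+\sqrt{1-b}\ge1$, in particular when $a,b\le3/4$, this simplifies to
$$L(a,b)=2\left(1-\sqrt{1-a}\right)\left(1-\sqrt{1-b}\right).$$

**Theorem 1.** (Kendall's tau) *Assume $X\perp Z|Y$, $X\uparrow Y$ and $Z\uparrow Y$. Let $a=\tau(X,Y)$ and $b=\tau(Y,Z)$. Then*
$$L(a,b)\le\tau(X,Z)\le\min(a,b).$$
*For all $a,b\in[0,1]$, every value in this interval is attained by such a triple in which $(X,Y)$ and $(Y,Z)$ both have non-negative density associations.*

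The new inequality is the lower bound. For continuous variables, the upper bound also follows from Siburg and Strothmann (2021). The following example proves the attainment.

**Example 1.** Let $Y$ be uniform on $(0,1)$, and let $I,J\subset[0,1]$ be intervals with lengths $|I|=\sqrt{1-a}$ and $|J|=\sqrt{1-b}$. Let $X$ and $Z$ be the lengths of $[0,Y]\setminus I$ and $[0,Y]\setminus J$. Both are non-decreasing functions of $Y$. Two independent observations are tied in $X$ exactly when both values of $Y$ lie in $I$, and likewise for $Z$ and $J$. Hence
$$\tau(X,Y)=a,\qquad\tau(Y,Z)=b,\qquad\tau(X,Z)=a+b-1+|I\cap J|^2 .$$
By sliding the intervals, we give $|I\cap J|$ every value from $(|I|+|J|-1)_+$ to $\min(|I|,|J|)$.

The worst case therefore occurs when one variable responds only to low values of $Y$ and the other only to high values. Even then, a product rule survives.

**Corollary 1.** *Under the assumptions of Theorem 1,*
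$$\tau(X,Z)\ge\tfrac12\,\tau(X,Y)\,\tau(Y,Z),$$
*and the constant $1/2$ cannot be increased.*

Theorem 1 uses $X\uparrow Y$, whereas Property 2 uses $Y\uparrow X$. The next theorem shows that both this direction and the choice of measure matter.

**Theorem 2.** (Two cases with no improvement)

1. *For all $a,b\in[0,1]$, there is a triple with $X\perp Z|Y$, $Y\uparrow X$ and a non-negative density association of $(Y,Z)$, such that*
$$\tau(X,Y)=a,\qquad\tau(Y,Z)=b,\qquad\tau(X,Z)=(a+b-1)_+ .$$
2. *For all $a,b\in(0,1)$, there is a sequence of triples with $X\perp Z|Y$ and non-negative density associations of $(X,Y)$ and $(Y,Z)$, along which*
$$r(X,Y)\to a,\qquad r(Y,Z)\to b,\qquad r(X,Z)\to\left\{ab-\sqrt{(1-a^2)(1-b^2)}\right\}_+ .$$

These are exactly the lower bounds given by Properties 2 and 3. Here is a simple instance of the first case.

**Example 2.** Let $X$ and $W$ be uniform on $(0,1)$, and let $B$ be Bernoulli$(1/2)$, all independent. Put $Y=(B+X)/2$ and $Z=(B+W)/2$. Then $X\perp Z|Y$, $Y\uparrow X$, and $(Y,Z)$ has a non-negative density association. Both links have Kendall's tau $1/2$, and their Spearman's rhos are $1/2$ and $3/4$. Yet $X$ and $Z$ are independent.

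Table 1 collects the results for tau. In Table 2 of Jiang et al. (2015), the two off-diagonal cases have the same qualitative conclusion, $Z\uparrow X$. Their quantitative conclusions differ.

**Table 1.** Smallest possible $\tau(X,Z)$ when $X\perp Z|Y$, $\tau(X,Y)=a$ and $\tau(Y,Z)=b$.

| Non-negative association | Density, of $(Y,Z)$ | Distribution, $Z\uparrow Y$ |
|---|---|---|
| Density, of $(X,Y)$ | $L(a,b)$ | $L(a,b)$ |
| Distribution, $Y\uparrow X$ | $(a+b-1)_+$ | $(a+b-1)_+$ |

### 3.2 Chains of any length

Let $X_0,\ldots,X_m$ be a Markov chain of continuous variables. The transition kernels may differ from link to link and need not be reversible. Write
$$\rho_i=\rho(X_{i-1},X_i),\qquad S=\sum_{i=1}^m(1-\rho_i).$$
Without a sign condition, a small total loss $S$ does not prevent an almost complete reversal.

**Example 3.** List the residues modulo $2m$ as $0,1,-1,2,-2,\ldots,m$, and let $p(w)\in\{0,\ldots,2m-1\}$ be the position of $w$. Then $|p(w+1)-p(w)|\le2$ and $p(w+m)=2m-1-p(w)$. Let $W$ be a uniform residue, let $R$ be independent and uniform on $(0,1)$, and put $X_i=p(W+i)+R$. This is a Markov chain with $1-\rho_i\le6/m^2$. As $m\to\infty$, we have $S\to0$ but $\rho(X_0,X_m)\to-1$.

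Non-negative distribution associations exclude this behavior.

**Theorem 3.** (Spearman's rho) *Let $X_0,\ldots,X_m$ be a Markov chain of continuous variables with $X_i\uparrow X_{i-1}$ for all $i$. Then*
$$\rho(X_0,X_m)\ge\frac{2-3S}{2+3S}\ge1-3S .$$
*For every $c<3$, there is such a chain with $\rho(X_0,X_m)<1-cS$.*

For stationary, time-homogeneous, reversible chains, the inequality of Ball (1992) gives the bound $1-S$. Theorem 3 replaces those requirements by stochastic monotonicity, at the cost of a factor of exactly three. The following chain, a version of the multibaker map (Gaspard, 1992), shows that this factor is needed.

**Example 4.** Let $m\ge4$, let $X_0$ be uniform on $[0,m^2)$, and let $B_1,\ldots,B_m$ be Bernoulli$(1/2)$, all independent. Put
$$X_i=\tfrac12\left(X_{i-1}+\lfloor X_{i-1}\rfloor+1+B_i\right).$$
The right side is strictly increasing in $X_{i-1}$, so each $X_i$ is continuous and $X_i\uparrow X_{i-1}$. We show in the Appendix that
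$$\frac{1-\rho(X_0,X_m)}{S}\ge3\left(1-\frac2m\right)\left(1-\frac2{\sqrt m}\right)^2,$$
and the right side tends to $3$.

Theorem 3 guarantees a positive association when $S<2/3$. Example 2 has independent endpoints with $S=3/4$. Under the density condition there is no such threshold.

**Theorem 4.** (Product rules) *Let $X_0,\ldots,X_m$ be a Markov chain of continuous variables with $X_i\uparrow X_{i-1}$ and $X_{i-1}\uparrow X_i$ for all $i$. Then*
$$\rho(X_0,X_m)\ge\max\left\{3^{1-m}\prod_{i=1}^m\rho_i,\ \Big(\prod_{i=1}^m\rho_i\Big)^{10}\right\}.$$

By Property 1, this applies whenever all links have non-negative density associations. Correlation coefficients multiply exactly along a normal chain. The second bound is a distribution-free counterpart, with an exponent that does not depend on $m$.

### 3.3 Hypothesis testing

Consider testing the law of $(X,Y)$ against the product of its marginal laws, with both hypotheses simple. Let $N(X,Y)$ be the smallest number of independent observations for which some test has error probabilities summing to at most $1/2$.

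For weakly correlated normal variables, $N$ is of order $r^{-2}$. Along such a chain, $N(X,Z)$ is therefore of order $N(X,Y)N(Y,Z)$. Under the distribution condition alone, $N(X,Z)$ can be infinite, as in Example 2. The density condition lies between these cases.

**Theorem 5.** (Sample sizes) *Assume $X\perp Z|Y$, and that $(X,Y)$ and $(Y,Z)$ have non-negative density associations. Then*
$$N(X,Z)\le2048\,\{N(X,Y)N(Y,Z)\}^2 .$$
*Conversely, for all $\varepsilon,\eta\in(0,1/4]$, there is such a triple with*
$$\frac1{2\varepsilon}\le N(X,Y)\le\frac3\varepsilon,\qquad\frac1{2\eta}\le N(Y,Z)\le\frac3\eta,\qquad N(X,Z)\ge\frac{\{N(X,Y)N(Y,Z)\}^2}{324}.$$

In the triple used for the converse, $X$ and $Z$ are binary and $Y$ has three levels. This makes precise the remark on testing in Section 5.2 of Jiang et al. (2015).

## 4. Transitivity of association strengths without conditional independence

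Suppose now that $X$ and $Z$ remain associated given $Y$. We assume only that
$$F(x,z|y)\ge F(x|y)F(z|y)\quad\text{for all }x,y,z. \tag{1}$$
This holds if the conditional density or distribution association of $X$ and $Z$ is non-negative, as assumed in Theorems 5 and 6 of Jiang et al. (2015).

**Corollary 2.** *The lower bounds in Theorem 1 and Corollary 1, and the upper bound in Theorem 5, remain valid when $X\perp Z|Y$ is replaced by (1).*

These bounds remain sharp in the same sense as before, since conditional independence satisfies (1). Apart from (1), the assumptions concern only the marginal laws of $(X,Y)$ and $(Y,Z)$, so they can be examined in two separate studies.

## 5. Illustrations

Table 2 compares the bounds for two links with equal Kendall's tau and non-negative density associations. When both links have tau $0.5$, Properties 2 and 3 allow $\tau(X,Z)=0$, whereas the true minimum is $0.172$.

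**Table 2.** Values for $\tau(X,Z)$ when $X\perp Z|Y$ and $\tau(X,Y)=\tau(Y,Z)=a$.

| $a$ | 0.2 | 0.4 | 0.5 | 0.6 | 0.75 |
|---|---|---|---|---|---|
| Bound from Properties 2 and 3 | 0 | 0 | 0 | 0.200 | 0.500 |
| Exact minimum $L(a,a)$ | 0.022 | 0.102 | 0.172 | 0.270 | 0.500 |
| Normal chain | 0.061 | 0.225 | 0.333 | 0.454 | 0.651 |

For a longer chain, suppose that a continuous marker is measured at 21 visits. Assume that the measurements form a Markov chain, that each is stochastically increasing in the previous one, and that consecutive measurements have Spearman's rho $0.99$. For the first and last visits, Property 3 gives a lower bound of about $-0.95$, and Property 2 gives $0$. Theorem 3, with $S=0.2$, gives $7/13\approx0.54$.

## 6. Discussion and extensions

The sign conditions of Jiang et al. (2015) carry quantitative information, and how much depends on the measure. For the correlation coefficient of three variables, they add only the sign to the general bound. For Kendall's tau, the density condition gives the exact minimum $L(a,b)$. For Spearman's rho, the weaker distribution condition already controls chains of any length.

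Several constants remain open. We have not found the exact three-variable region for Spearman's rho. The factor three in Theorem 3 is optimal under the distribution condition, but it may be smaller under the density condition. The critical value of $S$ for positivity in Theorem 3 lies between $2/3$ and $3/4$. We have not optimized the exponent $10$ in Theorem 4 or the numerical factors in Theorem 5.

## Appendix

Let $T=\{(u,v):0<u<v<1\}$, and let $\mu$ be the uniform probability measure on $T$. Call a Borel set $D\subset T$ *hereditary* if $(u,v)\in D$ and $u\le u'<v'\le v$ imply $(u',v')\in D$.

**Lemma 1.** *If $D_1$ and $D_2$ are hereditary, then*
$$\sqrt{\mu(D_1)}+\sqrt{\mu(D_2)}\le1+\sqrt{\mu(D_1\cap D_2)} .$$

*Proof.* The section $\{u:(u,v)\in D_j\}$ is empty or an interval with right endpoint $v$. Let $d_j(v)$ be its length. The section of $D_0=D_1\cap D_2$ then has length $d_0=\min(d_1,d_2)$. For $\varepsilon>0$ and $j=0,1,2$, put
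$$A_j(v)=\Big\{\varepsilon+2\int_0^vd_j(w)\,dw\Big\}^{1/2}.$$
These functions are absolutely continuous, with $A_j'=d_j/A_j$ almost everywhere and $A_j(1)^2=\varepsilon+\mu(D_j)$.

Heredity gives $d_j(w)\ge w-v+d_j(v)$ for $v-d_j(v)<w<v$. Integrating in $w$ gives $A_j(v)\ge d_j(v)$, so $A_j'\le1$.

Where $d_2\le d_1$, we have $A_2'=d_0/A_2\le d_0/A_0=A_0'$. Where $d_1\le d_2$, we similarly have $A_1'\le A_0'$. In both cases $A_1'+A_2'\le1+A_0'$. Integrate over $(0,1)$ and let $\varepsilon\to0$. ∎

*Proof of Theorem 1.* Write $Y=Q(V)$, where $Q$ is the quantile function of $Y$ and $V$ is uniform. Given $V$, draw $X$ and $Z$ independently from their conditional laws given $Y=Q(V)$. Using an independent copy, define
$$g(u,v)=E\{\operatorname{sgn}(\tilde X-X)\mid V=u,\tilde V=v\},$$
and define $h$ in the same way from $Z$.

Since $X\uparrow Y$, the function $g$ is non-increasing in $u$ and non-decreasing in $v$. It is antisymmetric, and it vanishes when $Q(u)=Q(v)$. Hence $0\le g\le1$ on $T$. The same statements hold for $h$. Thus, using conditional independence for the last equality,
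$$a=\int g\,d\mu,\qquad b=\int h\,d\mu,\qquad\tau(X,Z)=\int gh\,d\mu .$$
The upper bound follows from $gh\le\min(g,h)$.

For the lower bound, note that the subsets $G_s=\{1-g>s\}$ and $H_t=\{1-h>t\}$ of $T$ are hereditary. Put $\psi(p,q)=(\sqrt p+\sqrt q-1)_+^2$ on $[0,1]^2$. By Lemma 1,
$$\begin{aligned}\tau(X,Z)-(a+b-1)&=\int(1-g)(1-h)\,d\mu\\&=\int_0^1\!\!\int_0^1\mu(G_s\cap H_t)\,ds\,dt\\&\ge\int_0^1\!\!\int_0^1\psi\{\mu(G_s),\mu(H_t)\}\,ds\,dt .\end{aligned}$$
The derivative $\partial\psi/\partial p=\{1-(1-\sqrt q)/\sqrt p\}_+$ is non-decreasing in $p$. By symmetry, $\psi$ is convex in each argument separately. Also $\int_0^1\mu(G_s)\,ds=1-a$ and $\int_0^1\mu(H_t)\,dt=1-b$. Jensen's inequality, first in $s$ and then in $t$, bounds the last integral below by $\psi(1-a,1-b)$. This gives the lower bound, and Example 1 gives the attainment. ∎

*Proof of Corollary 1.* Put $A=\sqrt{1-a}$ and $B=\sqrt{1-b}$. If $A+B\ge1$, then $L=2(1-A)(1-B)\ge ab/2$, because $1-A\ge a/2$ and $1-B\ge b/2$. If $A+B<1$, then $L=1-A^2-B^2\ge2AB\ge A^2B^2$, so $ab=L+A^2B^2\le2L$. Finally, $L(a,b)/(ab)\to1/2$ as $a,b\to0$. ∎

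*Proof of Theorem 2.* (1) First let $a+b\le1$. Take $X$ and $W$ independent and uniform on $(0,1)$, and put
$$Y=\begin{cases}\sqrt a\,X,&W\le\sqrt a,\\W,&W>\sqrt a,\end{cases}\qquad Z=\max\left(Y,\sqrt{1-b}\right).$$
Then $Y$ is uniform and $Y\uparrow X$. Since $Z$ is a non-decreasing function of $Y$, the other two requirements hold, and $\tau(Y,Z)=b$.

Two observations of $(X,Y)$ are concordant when $W,\tilde W\le\sqrt a$. Otherwise $\operatorname{sgn}(Y-\tilde Y)$ is determined by $(W,\tilde W)$, which is independent of $(X,\tilde X)$. Hence $\tau(X,Y)=a$. Since $\sqrt a\le\sqrt{1-b}$, we have $Z=\max(W,\sqrt{1-b})$, which is independent of $X$.

Now let $a+b>1$ and $c=\sqrt{2-a-b}$. If $c=0$, take $X=Y=Z$ uniform. Otherwise put $a'=(1-b)/c^2$ and $b'=(1-a)/c^2$, so that $a'+b'=1$. With probability $c$, use $c$ times the triple constructed for $(a',b')$. With probability $1-c$, take $X=Y=Z$ uniform on $(c,1)$. We still have $Y\uparrow X$, and $Z$ is still a non-decreasing function of $Y$. Each value of $1-\tau$ is multiplied by $c^2$, so the three taus are $a$, $b$ and $a+b-1$.

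(2) Let $U$ be uniform. For $j=1,2,3$, let $\xi_j$ be the standardized indicator of $\{U>1-\varepsilon^j\}$. The covariance matrix of $\xi=(\xi_1,\xi_2,\xi_3)$ tends to the identity as $\varepsilon\to0$. Put $X=\xi_1$, $Y=\beta^\top\xi$ and $Z=\gamma^\top\xi$, with the following unit vectors.

If $a^2+b^2\le1$, take $\beta=(a,b,\sqrt{1-a^2-b^2})$ and $\gamma=(0,1,0)$. Otherwise let $\theta=\arccos a$ and $\phi=\arccos b$, so that $\theta+\phi<\pi/2$, and take
$$\beta=(\cos\theta,\sin\theta,0),\qquad\gamma=(\cos(\theta+\phi),\sin(\theta+\phi),0).$$
In both cases all coordinates are non-negative, $\beta_1,\beta_2>0$ and $\gamma_3=0$. Thus $X$ and $Z$ are non-decreasing functions of $Y$. The three correlations tend to $\beta_1$, $\beta^\top\gamma$ and $\gamma_1$, which are the stated limits. ∎

For Theorem 3 we need the population form of an identity of Durbin and Stuart (1951). If $U$ and $V$ are uniform on $(0,1)$, then
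$$E\{(\tilde U-U)_+\,1(\tilde V<V)\}=\frac{1-\rho(U,V)}{12}. \tag{2}$$
To check it, call the left side $\kappa$. Exchanging the two copies and using $E(\tilde U-U)_+=1/6$ gives $E\{(\tilde U-U)1(\tilde V<V)\}=2\kappa-1/6$. Direct integration shows that this expectation also equals $E\{U(1-V)\}-E(UV)=-\rho(U,V)/6$.

**Lemma 2.** *Let $U$ and $V$ be uniform on $(0,1)$ with $V\uparrow U$, and let $f$ be a non-decreasing real function on $[0,1]$. Then*
$$E\{(V-U)f(V)\}\le\left[\frac{1-\rho(U,V)}8\;E\operatorname{var}\{f(V)\mid U\}\right]^{1/2}.$$

*Proof.* Write $V=q(U,\xi)$, where $\xi$ is uniform and independent of $U$, and $q$ is the conditional quantile function. Since $V\uparrow U$, the function $q$ is non-decreasing in both arguments.

The set $\{u:q(u,\xi)\le s\}$ is an initial interval of $(0,1)$. Let $W_s(\xi)$ be its length; this is the dual variable of Siegmund (1976). We have $EW_s=P(V\le s)=s$. Since $EU=EV$,
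$$E\{(V-U)1(V>s)\}=E\{(U-V)1(V\le s)\}=\tfrac12EW_s^2-\tfrac12s^2=\tfrac12\operatorname{var}(W_s).$$
For $\xi<\xi'$, the set
$$I_s=\{u:q(u,\xi)\le s<q(u,\xi')\}$$
is an interval of length $W_s(\xi)-W_s(\xi')$. Therefore $\operatorname{var}(W_s)=\iint_{\xi<\xi'}|I_s|^2\,d\xi\,d\xi'$.

Since $V$ has no atoms, we may take $f$ left-continuous and write $f(v)=f(0)+\int1(v>s)\,\nu(ds)$ for a finite measure $\nu$. The left side $\Lambda$ of the claimed inequality is then
$$\Lambda=\frac12\iint_{\xi<\xi'}\int|I_s|^2\,\nu(ds)\,d\xi\,d\xi'. \tag{3}$$

Fix $\xi<\xi'$, and define
$$R=\left\{(u_1,u_2,u_3)\in(0,1)^3:\ q\big(\max_ju_j,\xi\big)<q\big(\min_ju_j,\xi'\big)\right\}.$$
Let $\omega(u)$ be the square root of the area of the section of $R$ at $u_1=u$. Then $\int_0^1\omega^2$ is the volume $|R|$. Since $I_s^3\subset R$, we have $|I_s|\le\omega(u)$ for every $u\in I_s$. Hence
$$\int|I_s|^2\,\nu(ds)\le\int\!\!\int_{I_s}\omega(u)\,du\,\nu(ds)=\int_0^1\omega(u)\big[f\{q(u,\xi')\}-f\{q(u,\xi)\}\big]\,du .$$
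The square of the bracket, integrated over $u$ and over $\xi<\xi'$, equals $E\operatorname{var}\{f(V)\mid U\}$. Thus (3) and the Cauchy–Schwarz inequality give
$$4\Lambda^2\le E\operatorname{var}\{f(V)\mid U\}\iint_{\xi<\xi'}|R|\,d\xi\,d\xi'. \tag{4}$$

Ordering the three coordinates and integrating out the middle one, we obtain
$$|R|=6\iint_{u<u'}(u'-u)\,1\{q(u',\xi)<q(u,\xi')\}\,du\,du'.$$
The indicator vanishes when $\xi\ge\xi'$. We may therefore integrate this expression over all $(\xi,\xi')$, and (2) gives
$$\iint_{\xi<\xi'}|R|\,d\xi\,d\xi'=6E\{(\tilde U-U)_+1(\tilde V<V)\}=\frac{1-\rho(U,V)}2 .$$
Substituting this in (4) proves the lemma. ∎

*Proof of Theorem 3.* Put $U_i=F_{X_i}(X_i)$ and $\rho=\rho(X_0,X_m)$. Each $U_i$ is uniform and determines $X_i$ almost surely. Hence the $U_i$ form a Markov chain with $U_i\uparrow U_{i-1}$.

Define $f_m(u)=u-1/2$ and, recursively,
$$f_{i-1}(u)=E\{f_i(U_i)\mid U_{i-1}=u\}.$$
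Every $f_i$ is bounded and non-decreasing, and $f_i(U_i)=E(U_m-1/2\mid U_i)$. Let
$$\Lambda_i=E\{U_if_i(U_i)\}-E\{U_{i-1}f_{i-1}(U_{i-1})\}=E\{(U_i-U_{i-1})f_i(U_i)\},$$
$$e_i=Ef_i(U_i)^2-Ef_{i-1}(U_{i-1})^2=E\operatorname{var}\{f_i(U_i)\mid U_{i-1}\}.$$
Since $\operatorname{cov}\{U_0,f_0(U_0)\}=\rho/12$, the Cauchy–Schwarz inequality gives $Ef_0(U_0)^2\ge\rho^2/12$. Telescoping therefore yields
$$\sum_i\Lambda_i=\frac{1-\rho}{12},\qquad\sum_ie_i\le\frac{1-\rho^2}{12}.$$
By Lemma 2, $\Lambda_i\le\{(1-\rho_i)e_i/8\}^{1/2}$. Summing and applying the Cauchy–Schwarz inequality again, we get
$$\left(\frac{1-\rho}{12}\right)^2\le\frac S8\cdot\frac{1-\rho^2}{12}.$$
Hence $1-\rho\le(3S/2)(1+\rho)$, which is the stated bound.

For optimality, we verify Example 4. Put $n=m^2$ and $J_i=\lfloor X_i\rfloor$. If $J_{i-1}=j$, then $X_i$ lies in $[j+1/2,j+1)$ when $B_i=0$, and in $[j+1,j+3/2)$ when $B_i=1$. Thus $J_i=J_{i-1}+B_i$, and $P(J_i=j)\le1/n$ for all $i$ and $j$.

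Two independent copies with $X_{i-1}<\tilde X_{i-1}$ reverse their order at step $i$ exactly when $J_{i-1}=\tilde J_{i-1}$, $B_i=1$ and $\tilde B_i=0$. The event $J_{i-1}=j$ corresponds to an interval of values of $U_{i-1}$ of length $P(J_{i-1}=j)$. By (2),
$$1-\rho_i=12\cdot\frac14\sum_j\frac{P(J_{i-1}=j)^3}6\le\frac1{2n^2}.$$
Thus $0<S\le m/(2n^2)$.

Let $K=\sum_iB_i$. For integers $m\le j\le n$, we have $P(J_m<j)=(j-m/2)/n$. On the event $m\le J_0\le n-m-1$, it follows that
$$|n(U_m-U_0)-(K-m/2)|\le1 .$$
This event has probability $1-2/m$ and is independent of $K$, whose variance is $m/4$. By Minkowski's inequality,
$$1-\rho=6E(U_m-U_0)^2\ge\frac6{n^2}\left(1-\frac2m\right)\left(\frac{\sqrt m}2-1\right)^2 .$$
Dividing by $S$ gives the inequality in Example 4. ∎

**Lemma 3.** *If $X,Y,Z$ are continuous, $X\perp Z|Y$, $X\uparrow Y$ and $Z\uparrow Y$, then $\rho(X,Z)\ge\rho(X,Y)\rho(Y,Z)/3$.*

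*Proof.* Let $V=F_Y(Y)$. For bounded non-decreasing $f$ and $g$, we use the following elementary refinement of Chebyshev's covariance inequality:
$$\operatorname{cov}\{f(V),g(V)\}\ge4\operatorname{cov}\{f(V),V\}\operatorname{cov}\{g(V),V\}.$$
By bilinearity and symmetry, it suffices to check $f=1(\cdot>s)$ and $g=1(\cdot>t)$ with $s\le t$. The inequality then reads $s(1-t)\ge s(1-s)t(1-t)$. Now take $f(V)=E\{F_X(X)\mid V\}$ and $g(V)=E\{F_Z(Z)\mid V\}$. The three covariances are $\rho(X,Z)/12$, $\rho(X,Y)/12$ and $\rho(Y,Z)/12$. ∎

*Proof of Theorem 4.* Property 2, applied to the chain and to its reversal, gives $X_i\uparrow X_j$ for all $i,j$. Lemma 3 therefore lets us cut the chain at any variable at the cost of a factor $1/3$. Cutting at every intermediate variable gives the first bound.

For the second bound, we may assume that all $\rho_i>0$. Put $t_i=-\ln\rho_i\ge1-\rho_i$, and call link $i$ weak if $t_i\ge1/4$. Let $T_1$ be the sum of $t_i$ over the weak links, and $T_2$ the sum over the others.

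Cut at both ends of each weak link. Within each run of other links, cut whenever the sum of $t_i$ since the last cut reaches $1/4$. There are at most $8T_1+4T_2$ cuts. Each resulting block is either a single weak link or has $t=\sum t_i<1/2$. In the second case, Theorem 3 and convexity in $t$ show that the rho of the block's endpoints satisfies
$$-\ln\rho\le\ln\frac{2+3t}{2-3t}\le(2\ln7)\,t .$$
Consequently,
$$-\ln\rho(X_0,X_m)\le(1+8\ln3)T_1+(2\ln7+4\ln3)T_2\le10(T_1+T_2).\qquad∎$$

*Proof of Theorem 5.* Let $\delta$ be the total variation distance between the law of a pair and the product of its marginal laws. For a totally positive table $(p_{ij})$, Kendall's tau is a sum of non-negative determinants (compare Nelsen, 1992). Thus
$$2\delta=\sum_{i,j}\Big|\sum_{k,l}(p_{ij}p_{kl}-p_{il}p_{kj})\Big|\le\sum_{i,j,k,l}\operatorname{sgn}(i-k)\operatorname{sgn}(j-l)(p_{ij}p_{kl}-p_{il}p_{kj})=2\tau .$$
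For a general totally positive pair, apply this to $(\lfloor2^hX\rfloor,\lfloor2^hY\rfloor)$ and let $h\to\infty$. The distances converge because the partitions are nested and generate the Borel sets. The taus converge by dominated convergence. Hence $\delta\le\tau$ in general.

With $n$ observations, the two error probabilities of any test sum to at least $1-n\delta$. Each link therefore satisfies
$$N\ge1/(2\tau). \tag{5}$$
Let $M=N(X,Y)N(Y,Z)$, which we may assume finite. By (5) and Corollary 1, $\tau_*=\tau(X,Z)\ge1/(8M)$.

Split $2k$ observations of $(X,Z)$ into $k$ pairs, and average $\operatorname{sgn}(X-\tilde X)\operatorname{sgn}(Z-\tilde Z)$ over the pairs. The average has mean $\tau_*$ or $0$ under the two hypotheses, and variance at most $1/k$. By Chebyshev's inequality, the test with threshold $\tau_*/2$ has total error at most $8/(k\tau_*^2)$. For $k=1024M^2$, this is at most $1/2$.

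For the converse, let $Y=0,1,2$ with probabilities $\varepsilon$, $1-\varepsilon-\eta$ and $\eta$. Let $B$ and $B'$ be Bernoulli$(1/2)$, with $Y,B,B'$ independent, and put
$$X=B\,1(Y\ge1),\qquad Z=\max\{B',1(Y=2)\}.$$
Then $X\perp Z|Y$. Both links are totally positive, because $X$ and $Z$ are binary with success probabilities non-decreasing in $Y$.

We have $\tau(X,Y)=\varepsilon(1-\varepsilon)$, so (5) gives $N(X,Y)\ge1/(2\varepsilon)$. The cell $\{X=1,Y=0\}$ has probability zero under the joint law, and at least $3\varepsilon/8$ under the product law. Checking whether this cell occurs gives
$$N(X,Y)\le\lceil8\ln2/(3\varepsilon)\rceil\le3/\varepsilon .$$
The same argument, with the cell $\{Y=2,Z=0\}$, bounds $N(Y,Z)$.

Finally, $\operatorname{cov}(X,Z)=\varepsilon\eta/4$, and both variances are at least $15/64$. The chi-squared divergence of the law of $(X,Z)$ from the product law is therefore $r(X,Z)^2\le2\varepsilon^2\eta^2$, and this also bounds the Kullback–Leibler divergence. By Pinsker's inequality, the total variation distance for $n$ observations is at most $\sqrt n\,\varepsilon\eta$. Hence $N(X,Z)\ge1/(4\varepsilon^2\eta^2)\ge M^2/324$. ∎

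*Proof of Corollary 2.* Let $P$ be the law of $(X,Z)$. Let $P_0$ be the law obtained by keeping the laws of $(X,Y)$ and $(Y,Z)$ and imposing $X\perp Z|Y$. Put $k(x,z;x',z')=\operatorname{sgn}(x-x')\operatorname{sgn}(z-z')$.

For fixed $(x',z')$, each factor of $k$ equals $-1$ plus the indicators of two upper half-lines. By (1), the two factors have a non-negative conditional covariance given $Y$. Hence $\int k\,dP\ge\int k\,dP_0$ for every $(x',z')$. Since $k$ is symmetric in its two points,
$$\tau(X,Z)=\iint k\,dP\,dP\ge\iint k\,dP_0\,dP\ge\iint k\,dP_0\,dP_0 .$$
Theorem 1 and Corollary 1 apply to the last expression. The upper bound in Theorem 5 used conditional independence only through Corollary 1. ∎
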